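\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Time-Reversal Proof of the Hyperbolic Bound\\ for Codes with Few Mixed Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A file kept in a DNA pool is retrieved by reading random molecules until it can be decoded. Suppose that two files of total dimension $k$ share a linear code whose symbols are sampled uniformly, independently, and without error. The hyperbolic bound says that the two ratios of file dimension to expected retrieval time add up to at most one. Vlachos and Bar-Lev proved it for systematic generator matrices with no zero columns and at most $(k-2)/2$ mixed columns, that is, columns involving both files. We give a proof that needs only linearity of expectation and one symmetry: reversing all samples but the last does not change the retrieval time. It replaces the projected stopping time, the geometric waiting times, the harmonic sums, and the inequality of means in the earlier proof, and it covers every full-rank generator matrix with at most $(k-2)/2$ mixed columns. Separately, a systematic $[16,3]$ code over $\mathbb F_{11}$ shows that the bound can fail when the number of mixed columns is unrestricted.
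\end{abstract}

\section{Introduction}

Synthetic DNA is dense and long-lived, which makes it attractive for archiving data~\cite{church2012next,organick2018random}; the associated coding problems are surveyed in~\cite{sabary2024survey}. The stored strands have no order, and a sequencer returns a random sample of them. The cost of retrieval is therefore measured by the number of reads taken before decoding becomes possible.

Bar-Lev et al.~\cite{barlev2025cover} formulated this as a coded version of the coupon collector problem. We use the setting in which reads are independent, uniform, and error-free. Later work treats the recovery of the whole message~\cite{gross2026optimal}, of one symbol~\cite{gruica2025combinatorial,barlev2026matroidal}, and of a given number of files or symbols~\cite{abraham2024covering,gruica2026generalized}. Bar-Lev~\cite{barlev26coded} asked how the retrieval times of two fixed files trade off against each other.

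If the files have dimensions $s_1,s_2$ and expected retrieval times $E_1(G),E_2(G)$ under a generator matrix $G$, the tradeoff conjectured in~\cite{barlev26coded} for $\max\{s_1,s_2\}\geq2$ is the \emph{hyperbolic bound}
\[
\frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}\leq 1 .
\]
Let $k=s_1+s_2$, and let $M$ count the columns of $G$ that involve both files. Vlachos and Bar-Lev~\cite[Thm.~3]{vlachos2026hyperbolic} established the bound for systematic $G$ with no zero columns and $M\leq(k-2)/2$. Theirs is the only earlier proof that we know. It is itself short, and does not depend on the defect analysis in the same paper. Building on~\cite{barlev26coded}, it passes to the time at which the projected columns span a file and splits this time into conditionally geometric stages. It then bounds the total by a difference of harmonic numbers, which it estimates by the arithmetic--harmonic mean inequality.

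In this work, we replace these steps by a symmetry of the retrieval time $\tau$ itself. Read the first $\tau-1$ samples once forward and once backward. A column in position $t$ of one reading is in position $\tau-t$ of the other, so the two waits for it total at most $\tau$ rather than $2\tau$. At least $s_i-1$ columns involving file $i$ occur among these samples, and each of them thus counts only half. The savings $(s_1-1)/2$ and $(s_2-1)/2$ add up to exactly the threshold $(k-2)/2$. The distribution of a waiting time is never computed, and no convexity is used.

Two observations are retained from~\cite{barlev26coded,vlachos2026hyperbolic}: a file needs enough columns that involve it, and only mixed columns are counted for both files. The probabilistic tools are classical, and we prove what we use. Identity~\eqref{eq:wald} below is a case of Wald's identity~\cite{wald1944}. Its sum over the columns is a discrete form of the total time on test~\cite{epstein1953}, and a similar sum appears in~\cite[Thm.~1]{gruica2025combinatorial}. Reversing independent samples is the device behind duality for random walks~\cite[Sec.~XII.2]{feller1971}. Our contribution is to apply it to the samples that precede retrieval.

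Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:reversal} gives the reversal argument. Section~\ref{sec:mixed} deduces the theorem and shows by an example that its hypothesis on $M$ cannot be omitted. Section~\ref{sec:conclusion} lists remaining questions.

\section{Notation and Problem Formulation}\label{sec:prelim}

\subsection{Notation}

Write $[n]=\{1,\ldots,n\}$, and let $G\in\mathbb F_q^{k\times n}$ have rank $k$ and columns $g_1,\ldots,g_n$. It is \emph{systematic} if the unit vectors $e_1,\ldots,e_k$ are among its columns. Given positive integers with $s_1+s_2=k$, the two files are the complementary subspaces
\[
F_1=\langle e_1,\ldots,e_{s_1}\rangle,\qquad
F_2=\langle e_{s_1+1},\ldots,e_k\rangle .
\]

\begin{definition}
Let $\xi_1,\xi_2,\ldots$ be independent uniform draws from $[n]$. The \emph{retrieval time} $\tau_i$ is the least $t$ for which $F_i\subseteq\langle g_{\xi_1},\ldots,g_{\xi_t}\rangle$, and $E_i(G):=\mathbb E[\tau_i]$.
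\end{definition}

Both files are recovered once every index has been drawn, so $1\leq E_i(G)<\infty$.

\begin{definition}
The columns that \emph{involve} $F_i$ are indexed by
\[
A_i:=\{j\in[n]: g_j\notin F_{3-i}\}.
\]
A column is \emph{mixed} if it involves both files, and $M:=|A_1\cap A_2|$.
\end{definition}

\subsection{The Universal Hyperbolic Bound}

We recall the conjecture of~\cite{barlev26coded} in the form considered in~\cite{vlachos2026hyperbolic}.

\begin{conjecture}\label{conj:hyperbolic}
If $\max\{s_1,s_2\}\geq2$, then every $G\in\mathbb F_q^{k\times n}$ of rank $k$ satisfies
\begin{equation}\label{eq:hyperbolic}
\frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}\leq1 .
\end{equation}
\end{conjecture}

\section{A Time-Reversal View of File Retrieval}\label{sec:reversal}

We bound the retrieval time of one file by adding up the waits for the columns that involve it, in both directions.

\begin{lemma}\label{lem:reversal}
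For every $G\in\mathbb F_q^{k\times n}$ of rank $k$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:one_file}
\frac{n s_i}{E_i(G)}\leq |A_i|-\frac{s_i-1}{2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\tau=\tau_i$. Modulo $F_{3-i}$, the columns drawn by time $\tau$ span a space of dimension $s_i$, and those indexed outside $A_i$ vanish. Hence at least $s_i$ distinct indices of $A_i$ are drawn by time $\tau$, and at least $s_i-1$ are drawn before it.

Let $w_j$ be the time of the first draw of $j$, or $\tau$ if that is smaller. The event $\{w_j\geq t\}$ depends only on $\xi_1,\ldots,\xi_{t-1}$, so
\begin{align}
\Pr[\,j\text{ is drawn by time }\tau\,]
&=\sum_{t\geq1}\Pr[w_j\geq t,\ \xi_t=j]\notag\\
&=\mathbb E[w_j]/n. \label{eq:wald}
\end{align}
Summing over $A_i$ gives $ns_i\leq\sum_{j\in A_i}\mathbb E[w_j]$.

Define $w_j'$ in the same way for the sequence
\[
\xi_{\tau-1},\ \xi_{\tau-2},\ \ldots,\ \xi_1,\ \xi_\tau .
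\]
Its retrieval time is again $\tau$, because the set of the first $\tau-1$ indices and the set of the first $\tau$ indices are unchanged. For each $T$, the reversal therefore permutes the equally likely sequences in $[n]^T$ that have retrieval time $T$. Thus $\mathbb E[w_j']=\mathbb E[w_j]$.

Always $w_j+w_j'\leq2\tau$. If $j$ is drawn at a time $t<\tau$, as at least $s_i-1$ indices of $A_i$ are, then
\[
w_j+w_j'\leq t+(\tau-t)=\tau .
\]
Consequently,
\[
2ns_i\leq\mathbb E\sum_{j\in A_i}(w_j+w_j')
\leq\bigl(2|A_i|-(s_i-1)\bigr)\,\mathbb E[\tau],
\]
which is~\eqref{eq:one_file}.
\end{IEEEproof}

\section{Bounds in Terms of Mixed Columns}\label{sec:mixed}

\subsection{Few Mixed Columns}

Adding the bounds for the two files proves the main theorem of~\cite{vlachos2026hyperbolic}, together with its quantitative form~\cite[Cor.~6]{vlachos2026hyperbolic}.

\begin{theorem}\label{thm:main}
Let $G\in\mathbb F_q^{k\times n}$ have rank $k=s_1+s_2$ and $M$ mixed columns. Then
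\[
\frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}
\leq 1+\frac{M-(k-2)/2}{n}.
\]
In particular, \eqref{eq:hyperbolic} holds whenever $M\leq(k-2)/2$. This includes the case $s_1=s_2=s$, $M\leq s-1$, and the case $k\geq4$, $M\leq1$.
\end{theorem}

\begin{IEEEproof}
Add~\eqref{eq:one_file} for $i=1,2$, use
\[
|A_1|+|A_2|=|A_1\cup A_2|+M\leq n+M,
\]
and divide by $n$.
\end{IEEEproof}

The proof is now complete, and nothing below is needed for it.

\begin{remark}
Theorem~\ref{thm:main} allows nonsystematic matrices and zero columns. The argument of~\cite{vlachos2026hyperbolic} can also be adapted to allow them. The intermediate harmonic estimate in~\cite[Thm.~2]{vlachos2026hyperbolic} is sharper than Lemma~\ref{lem:reversal} for a single file with $s_i\geq2$. We bypass that estimate and do not reprove it.
\end{remark}

\begin{remark}
Suppose that the draws are independent and equal $j$ with probability $p_j$, where $p:=\min_j p_j>0$. The right side of~\eqref{eq:wald} becomes $p_j\mathbb E[w_j]$, and the reversal still preserves probabilities. Weighting index $j$ by $p_j$ in the last step of the lemma gives
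\[
\frac{s_i}{E_i(G)}\leq\sum_{j\in A_i}p_j-\frac{(s_i-1)p}{2}.
\]
Hence~\eqref{eq:hyperbolic} holds in this model if the mixed columns have total probability at most $(k-2)p/2$.
\end{remark}

\subsection{Many Mixed Columns}

One might hope to simplify further by proving~\eqref{eq:hyperbolic} with no reference to $M$. The next example rules this out. It repeats a systematic column of an MDS code, a technique used in~\cite{gruica2025combinatorial} to speed up random access.

\begin{proposition}\label{prop:example}
Conjecture~\ref{conj:hyperbolic} fails for $(s_1,s_2)=(1,2)$ and a systematic matrix $G\in\mathbb F_{11}^{3\times16}$ with no zero columns and $M=8$.
\end{proposition}

\begin{IEEEproof}
Any three of the eleven vectors $(1,a,a^2)^{\mathsf T}$, $a\in\mathbb F_{11}$, are independent. Change basis so that three of them become $e_1,e_2,e_3$; the remaining eight are then mixed. Append five more copies of $e_1$ to obtain $G$. It has six columns equal to $e_1$ and ten other columns.

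Until the drawn columns span $\mathbb F_{11}^3$, the process is in one of the following states, and it never returns to a state it has left.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Distinct vectors drawn & Prob.\ of visit & Mean stay\\
\hline
none & $1$ & $1$\\
one other column & $5/8$ & $16/15$\\
two other columns & $3/8$ & $16/14$\\
$e_1$ only & $3/8$ & $16/10$\\
$e_1$ and one other column & $5/8$ & $16/9$\\
\hline
\end{tabular}
\end{center}
The first draw decides between the second and fourth states. The third is reached with probability $\frac{10}{16}\cdot\frac{9}{15}=\frac38$, and exactly one of the third and fifth is visited. Each mean stay is $16$ divided by the number of columns outside the current span.

The file $F_1$ is unrecovered exactly in the first three states, and $F_2$ is recovered at the latest when the span is full. Therefore
\begin{align*}
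E_1(G)&=1+\frac23+\frac37=\frac{44}{21},\\
E_2(G)&\leq\frac{44}{21}+\frac35+\frac{10}{9}=\frac{1199}{315},
\end{align*}
and so
\[
\frac1{E_1(G)}+\frac2{E_2(G)}
\geq\frac{21}{44}+\frac{630}{1199}=\frac{4809}{4796}>1 .
\]
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Under uniform noiseless sampling, the hyperbolic bound for full-rank generator matrices with $M\leq(k-2)/2$ follows from reading the samples in both directions. Each mixed column is counted once too often, while each column that involves a file and arrives before its retrieval is counted only half. Proposition~\ref{prop:example} shows that the bound does not extend to all linear codes. Two questions remain:
\begin{itemize}
\item For given $s_1$ and $s_2$, how many mixed columns are needed to violate~\eqref{eq:hyperbolic} over some field? For $(s_1,s_2)=(1,2)$, the results above place this number between $1$ and $8$.
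\item For given $s_1$ and $s_2$, what is the supremum of the left side of~\eqref{eq:hyperbolic} over all linear codes?
\end{itemize}

\end{document}
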